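\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,listings}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}{\underline}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\ndx}[1]{\|#1\|_{\Delta x}}

\title{Convergence at Fixed Word Length: Bounded Round-off Error\\
for Filtered Linear Schemes with Rational Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The round-off error of a time-stepping program usually grows with the number of steps, so that refining the grid eventually destroys the accuracy. We show that this can be avoided. Take an explicit, time-independent linear scheme whose coefficients are rational with a fixed denominator, and whose powers grow at most polynomially in the maximum norm. We replace it with a fixed combination of a few of its own steps, and we feed the rounding errors back with binomial weights. The resulting program follows this filtered scheme within a constant number of units in the last place, uniformly in the mesh and in the number of steps. For solutions that are smooth in time, it converges at the order of the original scheme, with a word length independent of the mesh. Longer numbers occur only in a final time average and in the preparation of the data, which requires an invertibility condition. For leapfrog schemes on Cartesian grids, a variant accepts real coefficients and needs only a few grid planes of extra storage, in higher precision. Finally, for rational parameters strictly below the CFL limit, no translation-invariant autonomous program with finitely many states per point follows the unfiltered 1D leapfrog scheme uniformly.

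\medskip\noindent
\textbf{Key-words:} rounding error analysis, convergence of numerical scheme, acoustic wave equation, error feedback.
\end{abstract}

\section{Introduction}

A consistent and stable scheme converges~\cite{LR}. This is a statement about real numbers, whereas a program has finitely many bits per unknown. The error that matters to its user is the sum of the method error and the round-off error.

Boldo, Cl\'ement, Filli\^atre, Mayero, Melquiond, and Weis~\cite{BCFMMW} bounded this sum for a C program that solves the 1D wave equation with the leapfrog scheme. After $k$ steps, the round-off error is at most $78\cdot2^{-53}(k+1)(k+2)$, and the total error is at most
\begin{equation}\label{eq:old}
C_e(\Delta x^2+\Delta t^2)+\frac{C_\Delta}{\Delta t^2}.
\end{equation}
Thus the bound deteriorates beyond some optimal grid. Their analysis uses the fundamental solution of that particular scheme. They propose to prove, for a large class of schemes, the rule of thumb that stability implies a small round-off error~\cite[Section~7.2]{BCFMMW}.

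If ``small'' is to be uniform in the mesh, the rule fails for the usual implementation (see Section~\ref{sec:wave}). The standard remedies weaken or postpone the growth of the error. This is the case of summed forms~\cite{Henrici}, compensated summation~\cite{Kahan,GH}, and double-word storage, for which Barad~\cite{Barad} observes that the optimal step moves but does not disappear. Uniform worst-case bounds are known for certain discrete diffusions~\cite{CS,FGS}. To our knowledge, none is known for general stable schemes, or for dispersive approximations of the wave equation.

In this article, we remove the divergent term of Equation~(\ref{eq:old}), at the price of a high-order modification of the scheme. We consider explicit, time-independent linear schemes without source term. Their powers must grow at most polynomially in the maximum norm, and their coefficients must be rational with a denominator independent of the mesh. Dimension, mesh, and boundary conditions are otherwise arbitrary. To each such scheme we associate a \emph{filtered scheme} and an integer program, and we prove two results.
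\begin{itemize}
\item The program follows the filtered scheme within $O(1)$ units in the last place. The bound is deterministic and pointwise, and it holds as long as the stability bound does, up to a constant factor in the number of steps (Theorem~\ref{th:round}).
\item If the exact solution is smooth in time, a time average of the computed values converges at the order of the scheme, although the word length of the time loop is fixed (Theorem~\ref{th:total}). The average and the initial data are computed in higher precision. Real initial data require that $1$ is not an eigenvalue of the filtered scheme.
\end{itemize}
For the problem of~\cite{BCFMMW} at Courant number $1/2$, we obtain a short loop on 64-bit integers that converges at order two. We also treat the wave equation with a variable real density in dimension at most three, for smooth solutions. Two further results concern the cost of the method. For leapfrog schemes on Cartesian grids, the additional arrays and the rationality assumption can be traded for a thin layer of wider numbers (Theorem~\ref{th:sweep}). The filter, however, cannot be dropped from the uniform bound within the class of translation-invariant autonomous programs (Theorem~\ref{th:lower}).

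The argument has two parts. The program makes its local errors equal to the $r$-th time differences of a bounded sequence. The filter makes the $r$-th time differences of the fundamental solution summable. Since the filter is a polynomial in the scheme, the second property reduces to one scalar estimate, and nothing but stability has to be known about the scheme.

Section~\ref{sec:schemes} defines the schemes and the program. Section~\ref{sec:method} deals with the method error, Section~\ref{sec:round} with the round-off error, and Section~\ref{sec:total} with their sum. Section~\ref{sec:memory} studies memory requirements. Section~\ref{sec:discussion} reviews the origin of the tools and the limits of the results. Technical estimates are proved in the appendices.

\section{Numerical Schemes and Program}\label{sec:schemes}

We write $\|\cdot\|$ for the maximum norm on $\R^N$ and for the associated matrix norm. Superscripts on vectors are time indices. The forward difference in time is $Df^k\eqdef f^{k+1}-f^k$, so that
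\[
D^rf^k=\sum_{l=0}^r(-1)^{r-l}\binom rl f^{k+l}.
\]

\subsection{Stable and Rational Schemes}\label{sec:stable}

A scheme is a recurrence $x^{j+1}=Ax^j$, where $A$ is a real $N\times N$ matrix. Multistep schemes take this form once several time levels are stacked. The scheme is \emph{stable of degree $s\ge0$}, with constant $M$ and up to step $K\le\infty$, if
\begin{equation}\label{eq:stable}
\|A^j\|\le M(j+1)^s\qquad\text{for all }0\le j\le K.
\end{equation}
It is \emph{rational with denominator $q$} if $qA$ has integer entries. When the mesh varies, $s$, $M$, and $q$ are understood to be fixed, while $N$ and $K$ grow.

Condition~(\ref{eq:stable}) is mild. Suppose that the Euclidean operator norm of $A^j$ is $O((j+1)^{s'})$, and that each row of $A^j$ has $O((j+1)^d)$ nonzero entries. The Cauchy--Schwarz inequality, applied to each row, gives~(\ref{eq:stable}) with $s=s'+d/2$. This covers the $L^2$-stable explicit schemes with bounded stencils on quasi-uniform meshes in dimension~$d$.

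\subsection{The Wave Equation}\label{sec:wave}

A leapfrog scheme is a recurrence $p^{j+1}-2p^j+p^{j-1}+Lp^j=0$. For the state $x^j=(p^{j+1},p^j)$, it reads
\[
A(p,p')=(2p-p'-Lp,\;p),\qquad A^{-1}(p,p')=(p',\;2p'-p-Lp').
\]
Letting $L$ act on both components, we have $A+A^{-1}=2I-L$, that is,
\begin{equation}\label{eq:square}
(I-A)^2=-LA.
\end{equation}

Assume that $L$ has a bounded stencil on a $d$-dimensional grid, and is self-adjoint for a diagonal weight bounded above and below. Assume also the CFL condition, which says that each eigenvalue of $L$ has the form $4\sin^2(\omega/2)$ with $\omega\in[0,\pi]$. Let $U_j$ be the polynomial in $L$ whose value there is $\sin((j+1)\omega)/\sin\omega$. By induction,
\begin{equation}\label{eq:cheb}
A^j=\begin{pmatrix}U_j&-U_{j-1}\\U_{j-1}&-U_{j-2}\end{pmatrix}.
\end{equation}
Hence $s'=1$, and the scheme is stable of degree $1+d/2$ with $K=\infty$. No regularity of the coefficients is needed.

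Consider the grid of step $\Delta x$ on $[0,1]^d$, with homogeneous Dirichlet conditions. We define the integer matrix $H$ and the discrete $L^2$ norm by
\[
(Hp)_i\eqdef\sum_{j\text{ neighbor of }i}(p_i-p_j),\qquad
\ndx p^2\eqdef\Delta x^d\sum_ip_i^2.
\]
Note that $\ndx p\le\|p\|\le\Delta x^{-d/2}\ndx p$.

The scheme of~\cite{BCFMMW} is the case $d=1$ and $L=aH$, with $a=(c\Delta t/\Delta x)^2\in(0,1)$. There, $U_{j-1}$ acts on the odd periodic extension of a vector by convolution with a nonnegative sequence of sum~$j$ \cite[Section~5]{BCFMMW}. Therefore
\begin{equation}\label{eq:1d}
\|A^j\|\le2j+1,
\end{equation}
and one may take $s=1$.

Rounding each value of this scheme to the nearest multiple of a quantum $u$ does not give a convergent program. Let the initial velocity vanish, let $a<1/4$, and let the initial position $p_0$ satisfy $\Delta x^2\max|p_0''|<u$. The second differences of the rounded samples are multiples of $u$ of modulus less than $3u$. All increments are then at most $2au<u/2$ in modulus, and the computed string never moves.

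\subsection{Filtered Scheme}

We fix an integer $m\ge1$ and set
\begin{equation}\label{eq:phi}
\phi(z)\eqdef z^m-\left(-\tfrac14\right)^m(1-z)^{2m},\qquad B\eqdef\phi(A).
\end{equation}
The \emph{filtered scheme} is $x\mapsto Bx$. One of its steps stands for $m$ steps of the original scheme. On the unit circle,
\begin{equation}\label{eq:circle}
\phi(e^{\mathrm i\theta})=e^{\mathrm im\theta}\bigl(1-\sin^{2m}(\theta/2)\bigr).
\end{equation}
By the maximum principle, $|\phi|<1$ on the closed unit disk deprived of the point~$1$. So $I-B$ is invertible when the spectrum of $A$ lies in that set. This holds for the leapfrog schemes above when $L$ is invertible. For leapfrog schemes, Equation~(\ref{eq:square}) also gives
\begin{equation}\label{eq:Bwave}
B=A^m\bigl(I-(L/4)^m\bigr).
\end{equation}

\subsection{Program}\label{sec:program}

Let $A$ be rational with denominator $q$, and let $Q\eqdef4^mq^{2m}$. Then $QB$ has integer entries. We fix a quantum $u>0$ and an integer $r\ge1$. The operator $\circ$ rounds each component of a vector to a nearest multiple of $u$, with any rule for ties.

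At step $k$, the program holds an approximation $\ul x^k$ of $B^kx$, and $r$ arrays of past residuals $\eta^k,\dots,\eta^{k+r-1}$. It computes
\begin{equation}\label{eq:program}
v^k=B\ul x^k+\sum_{l=0}^{r-1}(-1)^{r-l}\binom rl\eta^{k+l},\qquad
\ul x^{k+1}=\circ(v^k),\qquad
\eta^{k+r}=\ul x^{k+1}-v^k.
\end{equation}
We consider two initializations. Each also defines a vector $\eta^{-1}$, which is used in the proofs only.
\begin{itemize}
\item \emph{Representable data.} If $x\in u\Z^N$, we set $\ul x^0=x$ and $\eta^{-1}=\dots=\eta^{r-1}=0$.
\item \emph{Real data.} If $x\in\R^N$ and $I-B$ is invertible, we let $Y=(B-I)^{-r}x$, $y^0=\circ(Y)$, and $y^{l+1}=\circ(By^l)$ for $0\le l<r$. We then set
\[
\ul x^0=D^ry^0,\qquad\eta^{-1}=y^0-Y,\qquad\eta^l=y^{l+1}-By^l\quad(0\le l<r).
\]
\end{itemize}
The second initialization involves long numbers, but it is performed once, before the time loop. All results below hold for both initializations.

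\section{Convergence of the Filtered Scheme}\label{sec:method}

From now on, $A$ satisfies~(\ref{eq:stable}), and $C$ denotes constants that depend only on $m$, $r$, and~$s$. For a polynomial $g$, let $|g|_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative, and
\begin{equation}\label{eq:calculus}
\|g(A)\|\le M(1+\deg g)^s\,|g|_1\qquad\text{if }\deg g\le K.
\end{equation}
We write $\phi(z)^k=\sum_{j=0}^{2mk}\gamma_{k,j}z^j$.

\subsection{Stability and Decay}

The following scalar estimate is of a classical type~\cite{Thomee}. It is proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lm:kernel}
For all integers $k,r\ge0$, we have $|\phi^k(1-z)^r|_1\le C(k+1)^{-r/(2m)}$. In particular, $\sum_j|\gamma_{k,j}|\le C$.
\end{lemma}

\begin{lemma}\label{lm:decay}
For all integers $k,r\ge0$ such that $2m(k+r)\le K$,
\[
\|B^k(I-A)^r\|+\|B^k(I-B)^r\|\le CM(k+1)^{s-r/(2m)}.
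\]
\end{lemma}

\begin{proof}
Since $\phi(1)=1$, the polynomial $1-z$ divides $1-\phi$. Hence $\phi^k(1-\phi)^r$ also satisfies the bound of Lemma~\ref{lm:kernel}. Both $\phi^k(1-z)^r$ and $\phi^k(1-\phi)^r$ have degree at most $2m(k+r)$, so Equation~(\ref{eq:calculus}) applies.
\end{proof}

For $r=0$, the lemma says that the filtered scheme is stable of degree~$s$. For $r>2m(s+1)$, its right-hand side is summable over~$k$.

\subsection{Convergence}

The vector $B^kx$ is a weighted average in time of the original discrete solution. The next lemma shows that such averages hardly alter smooth sequences.

\begin{lemma}\label{lm:average}
For any norm $\|\cdot\|_*$, any $k\ge1$, and any vectors $f^0,\dots,f^{2mk}$,
\[
\Bigl\|\sum_j\gamma_{k,j}f^j-f^{mk}\Bigr\|_*\le Ck\max_{0\le j\le2m(k-1)}\|D^{2m}f^j\|_*.
\]
\end{lemma}

\begin{proof}
By Equation~(\ref{eq:phi}), we have $\phi^k-z^{mk}=(z-1)^{2m}g$, where
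\[
g=-\left(-\tfrac14\right)^m\sum_{l=0}^{k-1}\phi^lz^{m(k-1-l)}.
\]
The degree of $g$ is at most $2m(k-1)$, and $|g|_1\le Ck$ by Lemma~\ref{lm:kernel}. The vector to be bounded is $\sum_jg_jD^{2m}f^j$, where the $g_j$ are the coefficients of~$g$.
\end{proof}

Let $K$ be finite, with $K\Delta t\le\tmax$. Let $X(t)\in\R^N$ be the exact solution sampled on the mesh, and assume that it is of class $C^{2m}$ in time. Given a norm $\|\cdot\|_*$, we define
\begin{equation}\label{eq:eps}
\eps\eqdef\max_{0\le j\le K}\|A^jx-X(j\Delta t)\|_*
+\tmax\,\Delta t^{2m-1}\max_{0\le t\le K\Delta t}\|X^{(2m)}(t)\|_*.
\end{equation}
The first term is the method error of the original scheme.

\begin{theorem}\label{th:method}
If $2mk\le K$, then $\|B^kx-X(mk\Delta t)\|_*\le C\eps$.
\end{theorem}

\begin{proof}
We have $B^kx=\sum_j\gamma_{k,j}A^jx$. By Lemma~\ref{lm:kernel}, replacing $A^jx$ with $f^j=X(j\Delta t)$ changes this sum by at most $C\eps$. We conclude by Lemma~\ref{lm:average}, since $\|D^{2m}f^j\|_*\le\Delta t^{2m}\max\|X^{(2m)}\|_*$ and $k\Delta t\le\tmax$.
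\end{proof}

Thus, for solutions that are smooth in time, any convergence theorem of order at most $2m-1$ carries over from $A$ to $B$.

\section{Boundedness of the Round-off Error}\label{sec:round}

\subsection{Local Round-off Errors}

By construction, $\|\eta^k\|\le u/2$ for all $k\ge-1$, and Equation~(\ref{eq:program}) can be rewritten as
\begin{equation}\label{eq:local}
\ul x^{k+1}=B\ul x^k+D^r\eta^k.
\end{equation}
By induction, for all $k\ge0$, the vector $\ul x^k$ belongs to $u\Z^N$, while $v^k$ and $\eta^k$ belong to $(u/Q)\Z^N$. So the program can be run exactly on the integer vectors $\ul x^k/u$, $Qv^k/u$, and $Q\eta^k/u$. In particular, no further error term is neglected in Equation~(\ref{eq:local}). This is the purpose of the rationality assumption.

\subsection{Global Round-off Error}

Let $\Delta^k\eqdef\ul x^k-B^kx$ be the global round-off error, and let
\[
w^k\eqdef\sum_{l=0}^kB^{k-l}\eta^{l-1}.
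\]

\begin{theorem}\label{th:global}
For all $k\ge0$, we have $\Delta^k=D^rw^k$.
\end{theorem}

\begin{proof}
We have $w^{k+1}=Bw^k+\eta^k$. Applying $D^r$ and comparing with Equation~(\ref{eq:local}), we see that $D^rw^k$ and $\Delta^k$ satisfy the same recurrence. It remains to compare their initial values. For representable data, $w^0=\dots=w^r=0$ and $\Delta^0=0$. For real data, $w^l=y^l-B^lY$ for $0\le l\le r$, hence
\[
D^rw^0=D^ry^0-(B-I)^rY=\ul x^0-x.\qedhere
\]
\end{proof}

\subsection{Bound on the Global Round-off Error}

The sequence $w$ may be large, but its differences of high order are not.

\begin{lemma}\label{lm:w}
Let $r_0$ be an integer such that $2m(s+1)<r_0\le r$. If $2m(k+r_0)\le K$, then $\|D^{r_0}w^k\|\le CMu$.
\end{lemma}

\begin{proof}
Expanding the definitions gives
\begin{equation}\label{eq:G}
D^{r_0}w^k=\sum_{j=-r_0}^kG_j\eta^{k-j-1},\qquad
G_j\eqdef\sum_{l=\max(0,-j)}^{r_0}(-1)^{r_0-l}\binom{r_0}lB^{j+l}.
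\end{equation}
For $j<0$, the matrix $G_j$ is a fixed polynomial in $A$ of degree at most $2mr_0$, so $\|G_j\|\le CM$. For $j\ge0$, we have $G_j=B^j(B-I)^{r_0}$, so $\|G_j\|\le CM(j+1)^{s-r_0/(2m)}$ by Lemma~\ref{lm:decay}. The exponent is less than $-1$. Therefore $\sum_j\|G_j\|\le CM$.
\end{proof}

\begin{theorem}\label{th:round}
Let $A$ be rational with denominator $q$ and satisfy~(\ref{eq:stable}). Let $r>2m(s+1)$. Then, for all $k$ such that $2m(k+r)\le K$,
\[
\|\ul x^k-B^kx\|\le CMu.
\]
If moreover $\|B^jx\|\le R$ for all $j\le k$, then the first $k$ steps only involve integers of modulus at most $CMQ(R/u+M)$. Each step takes at most $CMQ$ operations per unknown. None of these bounds depends on $N$, $K$, or $k$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{th:global} and Lemma~\ref{lm:w} with $r_0=r$. It implies $\|\ul x^j/u\|\le R/u+CM$. The integer matrix $QB$ has norm at most $CMQ$, hence at most $CMQ$ nonzero entries per row. This bounds the number of terms and all partial sums in the product $(QB)(\ul x^j/u)$. The feedback adds $r$ terms, whose moduli sum to at most $2^rQ$.
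\end{proof}

\section{Convergence of the Program}\label{sec:total}

\subsection{Total Error}

By Theorems~\ref{th:method} and~\ref{th:round}, the stored values have a total error $O(\eps+Mu)$ in any norm dominated by the maximum norm. The term in $u$ cannot be avoided, since these values are multiples of~$u$. However, the round-off error is itself a difference of high order, so averaging reduces it. We define the \emph{output} at time $mk\Delta t$ by
\begin{equation}\label{eq:output}
\hat x^k\eqdef\sum_{j=0}^{2mJ}\gamma_{J,j}\,\ul x^{k-mJ+j},\qquad J=\lfloor k/m\rfloor.
\end{equation}
The weights depend neither on the scheme nor on the data. Each component of $\hat x^k$ uses only the history of that component, up to step $2k$. The sum is evaluated in wide arithmetic at the points of interest, and it is never fed back into the time loop.

\begin{theorem}\label{th:total}
Let $A$ be rational and satisfy~(\ref{eq:stable}). Let $\alpha\ge1$ be an integer, and let $r>2m(s+1+\alpha)$. Let $\eps$ be given by Equation~(\ref{eq:eps}) for a norm such that $\|\cdot\|_*\le\|\cdot\|$. Then, for all $k$ such that $2m(2k+r)\le K$,
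\[
\|\hat x^k-X(mk\Delta t)\|_*\le C\eps+\frac{CMu}{(k+1)^\alpha}.
\]
\end{theorem}

\begin{proof}
In Equation~(\ref{eq:output}), we split each $\ul x^l$ into $B^lx+D^rw^l$.

For the first part, we replace $B^{k-mJ+j}x$ with $f^j=X(m(k-mJ+j)\Delta t)$. This costs $C\eps$, by Theorem~\ref{th:method} and Lemma~\ref{lm:kernel}. By Lemma~\ref{lm:average}, the average of the $f^j$ differs from $f^{mJ}=X(mk\Delta t)$ by at most $CJ(m\Delta t)^{2m}\max\|X^{(2m)}\|_*\le C\eps$.

For the second part, let $r_0=r-2m\alpha$ and $g=\phi^J(z-1)^{2m\alpha}$. Then
\[
\sum_j\gamma_{J,j}\,D^rw^{k-mJ+j}=\sum_jg_j\,D^{r_0}w^{k-mJ+j}.
\]
The time indices on the right are at most $2k+r-r_0$, so Lemma~\ref{lm:w} applies to each term. Finally, $|g|_1\le C(J+1)^{-\alpha}\le C(k+1)^{-\alpha}$ by Lemma~\ref{lm:kernel}.
\end{proof}

At a fixed time $t=mk\Delta t\in(0,\tmax/5]$, the last term is $O(u\,\Delta t^\alpha)$. Suppose that the original scheme converges at order $\alpha\le2m-1$ on $[0,\tmax]$, and that $X^{(2m)}$ is bounded uniformly in the mesh. Then the program converges at order $\alpha$ \emph{for every fixed quantum $u$}. If the discrete solutions are uniformly bounded, so are their averages $B^jx$, and the word length is fixed by Theorem~\ref{th:round}.

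\subsection{C Program}

We return to the equation $\partial_t^2p=c^2\partial_x^2p$ on $[0,1]$, with Dirichlet conditions, initial position $p_0$, and zero initial velocity. A bar denotes sampling on the grid. As in~\cite{BCFMMW}, the scheme starts from $p^0=\bar p_0$ and $p^1=p^0-Lp^0/2$. We choose
\[
a=1/4,\qquad m=2,\qquad r=17,\qquad u=2^{-44},
\]
so that $Q=4096$. Listing~\ref{l:code} implements one step of Equation~(\ref{eq:program}) by means of Equation~(\ref{eq:Bwave}). We use the initialization for real data.

\begin{lstlisting}[float,label={l:code},caption={One iteration of the time loop.}]
/* pn, po, t: int64_t[ni+1], zero at indices 0 and ni.
   en, eo: int64_t[ni+1][17].   b[l] = (-1)^(17-l) binomial(17,l). */
void filter(int64_t *p) {                /* p <- (256 - H H) p */
  for (long i=1; i<ni; i++) t[i] = 2*p[i] - p[i-1] - p[i+1];
  for (long i=1; i<ni; i++) p[i] = 256*p[i] - 2*t[i] + t[i-1] + t[i+1];
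}
void leapfrog(void) {                    /* (pn,po) <- 4 A (pn,po) */
  for (long i=1; i<ni; i++) t[i] = 6*pn[i] + pn[i-1] + pn[i+1] - 4*po[i];
  for (long i=1; i<ni; i++) { po[i] = 4*pn[i]; pn[i] = t[i]; }
}
int64_t feedback(int64_t v, int64_t *e) {
  for (int l=0; l<17; l++) v += b[l]*e[l];
  int64_t x = (v + 2048) >> 12;          /* arithmetic shift */
  for (int l=0; l<16; l++) e[l] = e[l+1];
  e[16] = 4096*x - v;
  return x;
}
void step(void) {
  filter(pn); filter(po); leapfrog(); leapfrog();
  for (long i=1; i<ni; i++) {
    pn[i] = feedback(pn[i], en[i]);
    po[i] = feedback(po[i], eo[i]);
  }
}
\end{lstlisting}

\begin{corollary}\label{co:1d}
Assume that $|p_0|\le1$ and that the odd $2$-periodic extension of $p_0$ is of class $C^4$. Let $0<t_0<t_1$. For the times $2k\Delta t\in[t_0,t_1]$, the output has an error $O(\Delta x^2)$ in the maximum norm. On all sufficiently fine grids, no value of type \texttt{int64\_t} overflows during the steps needed to compute it.
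\end{corollary}

\begin{proof}
By d'Alembert's formula, $p$ is of class $C^4$ and $|p|\le1$. Let $X(t)=(\bar p(t+\Delta t),\bar p(t))$, $\tmax=5t_1$, and $K=\lfloor\tmax/\Delta t\rfloor$. Taylor's formula gives
\[
\|x-X(0)\|=O(\Delta t^3),\qquad\|X(t+\Delta t)-AX(t)\|=O(\Delta t^4).
\]
By Equation~(\ref{eq:1d}), we get $\eps=O(K\Delta t^3+K^2\Delta t^4)=O(\Delta t^2)$ in the maximum norm. Theorem~\ref{th:total} applies with $s=1$ and $\alpha=2$, since $r>16$.

On fine grids, Theorem~\ref{th:method} gives $\|B^jx\|\le2$ at all the steps involved. Appendix~\ref{app:constants} shows that $\|\Delta^j\|\le2^{37}u$. Hence the entries of \texttt{pn} and \texttt{po} are less than $2^{46}$ in modulus at the start of each step. The filter multiplies this bound by at most $272$, and each leapfrog by at most $12$, partial sums included. The result is less than $2^{62}$, and the feedback adds less than $2^{29}$.
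\end{proof}

Array indices must of course be wide enough to address the grid. Throughout the paper, the word length is that of the numerical values.

\subsection{Heterogeneous Media}

A medium made of finitely many materials with rational parameters leads directly to a rational scheme. A density that varies continuously does not. Yet it can be rounded to finitely many values without loss of order.

\begin{corollary}\label{co:media}
Let $d\le3$, and let $0<\rho_-\le\rho(x)\le\rho_+$ on $[0,1]^d$. Let $p\in C^6([0,1]^d\times[0,\tmax])$ solve $\rho\,\partial_t^2p=\nabla^2p$ with homogeneous Dirichlet conditions. There is a rational leapfrog scheme, with $\Delta t$ proportional to $\Delta x$, for which the program has a word length independent of the grid and an output error $O(\Delta x^2)$ in the norm $\ndx\cdot$. The estimate is uniform on each time interval $[t_0,\tmax/5]$ with $t_0>0$.
\end{corollary}

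\begin{proof}
Fix positive rationals $\delta$ and $\tau$ such that $\delta$ and $\tau^2$ are at most $\rho_-/(4d)$, and let $\Delta t=\tau\Delta x$. Round $H^{-1}\bar\rho$ to a nearest vector of multiples of $\delta$, and multiply the result by $H$. We obtain a vector of multiples of $\delta$,
\[
\rho_{\rm h}=\bar\rho+H\xi,\qquad\|\xi\|\le\delta/2,\qquad\|H\xi\|\le2d\delta\le\rho_-/2.
\]
Its entries lie in a finite set of rationals that does not depend on the grid. So $L=\tau^2\operatorname{diag}(\rho_{\rm h})^{-1}H$ has a fixed denominator, and its spectrum lies in $(0,2]$. We start the scheme from $p^0=\bar p(0)$ and from the second-order Taylor approximation $p^1$ of $\bar p(\Delta t)$.

Let $f$ be a $C^2$ function on the cube, acting on grid vectors by multiplication. For any grid vector $v$, extended by zero on the boundary,
\[
(Hfv)_i=f_i(Hv)_i+\sum_j(f_i-f_j)(v_j-v_i)+v_i\sum_j(f_i-f_j),
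\]
where $j$ runs over the neighbors of $i$. The eigenvalues of $H$ are at least $4\Delta x^2$. Hence $v$ has norm $O(\Delta x^{-2})\ndx{Hv}$ and, by summation by parts, its first differences have norm $O(\Delta x^{-1})\ndx{Hv}$. Therefore $HfH^{-1}$, and its transpose $H^{-1}fH$, have operator norm $O(\|f\|_{C^2})$ for $\ndx\cdot$.

Let $f^k=\partial_t^2p(\cdot,k\Delta t)$ and $\chi^k=\Delta x^2H^{-1}f^kH\xi$. Since $p$ is of class $C^6$, we have $\ndx{D^l\chi^k}=O(\Delta x^{2+l})$ for $l=0,1,2$. Taylor's formula and the equation give
\[
\rho_{\rm h}D^2\bar p^{k-1}+\tau^2H\bar p^k=\Delta t^2f^kH\xi+O(\Delta x^4)=\tau^2H\chi^k+O(\Delta x^4).
\]
Thus $e^k=p^k-\bar p^k+\chi^k$ satisfies $D^2e^{k-1}+Le^k=g^k$, with $\ndx{g^k}=O(\Delta x^4)$. Moreover, $\ndx{e^0}=O(\Delta x^2)$ and $\ndx{De^0}=O(\Delta x^3)$. By Equation~(\ref{eq:cheb}),
\[
e^k=(U_{k-1}-U_{k-2})e^0+U_{k-1}De^0+\sum_{j=1}^{k-1}U_{k-1-j}\,g^j.
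\]
The eigenvalues of $U_{k-1}-U_{k-2}$ are $\cos((k-\frac12)\omega)/\cos(\omega/2)$, which is at most $\sqrt2$ in modulus. Those of $U_j$ are at most $j+1$ in modulus. As $L$ is self-adjoint for the weight $\rho_{\rm h}$, we obtain $\ndx{e^k}=O(\Delta x^2)$.

Now take $m=2$, $K=\lfloor\tmax/\Delta t\rfloor-1$, and $X$ as in Corollary~\ref{co:1d}. Let $\|\cdot\|_*$ be the larger of the norms $\ndx\cdot$ of the two components. Then $\eps=O(\Delta x^2)$, and Theorem~\ref{th:total} applies with $s=1+d/2$, $\alpha=2$, and $r=17+2d$. By Theorem~\ref{th:method}, $\|B^jx\|\le\max|p|+O(\Delta x^{2-d/2})$. This is bounded, so the word length is fixed by Theorem~\ref{th:round}.
\end{proof}

\section{Memory Requirements}\label{sec:memory}

\subsection{Rounding without Additional Arrays}

The program above stores $r$ residuals per unknown. For leapfrog schemes, Equation~(\ref{eq:square}) allows us to pass the residuals along the space loop instead.

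Let $L$ be a real $n\times n$ matrix with a bounded number of nonzero entries per row. Assume that, for some integer $\mu\ge1$ and some $c_0>0$,
\begin{equation}\label{eq:band}
L_{ij}=0\quad\text{if }|i-j|>\mu,\qquad|L_{i,i+\mu}|\ge c_0\quad\text{if }i\le n-\mu.
\end{equation}
This holds for the $(2d+1)$-point scheme on a cubic grid numbered lexicographically, whenever the coefficients are bounded above and below. In that case, $\mu=n^{1-1/d}$ is the size of one grid plane.

Fix an integer $\nu\ge1$, and let $P=L^\nu$ and $W=\nu\mu$. Then $P_{ij}=0$ for $|i-j|>W$. Also, $P_{i,i+W}$ is a product of $\nu$ outermost entries of $L$, so $|P_{i,i+W}|\ge c_0^\nu$. The \emph{sweep} of a real vector $v$ is defined as follows. Set $\eta_1=\dots=\eta_W=0$. For $i=1,\dots,n$, compute
\[
b_i=v_i+\sum_{j<i+W}P_{ij}\eta_j.
\]
If $i\le n-W$, set $\ul v_i=\circ(b_i)$ and $\eta_{i+W}=(\ul v_i-b_i)/P_{i,i+W}$. Otherwise, set $\ul v_i=b_i$. All but the last $W$ entries of $\ul v$ are multiples of $u$, and $\ul v=v+P\eta$.

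The new program obtains $\ul x^0$ by sweeping both components of $x$, and $\ul x^{k+1}$ by sweeping both components of $B\ul x^k$. Since $B$ and $P$ are banded, this can be done in place, with $O(1)$ operations per unknown. The workspace has $O(\mu)$ words: a sliding window of old values and of residuals, and the last $W$ entries of each array.

We hold this workspace in a wider format. Each row of the identity $\ul v=v+P\eta$, including the evaluation of $v_i$, takes a bounded number of operations on stored numbers. We assume that the format is wide enough for each row to hold up to an error $u'$, and for the computed residuals to satisfy $|\eta_i|\le c_0^{-\nu}u$. For bounded values and $u'\le u$, a relative precision proportional to $u'$ is sufficient.

\begin{theorem}\label{th:sweep}
Consider a leapfrog scheme that satisfies~(\ref{eq:stable}) and~(\ref{eq:band}). Let $r=2\nu>2m(s+1)$. For all real data $x$ and all $k$ such that $2m(k+r)\le K$, the sweeping program satisfies
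\[
\|\ul x^k-B^kx\|\le CM\left(\frac{3+\|L\|}{c_0}\right)^{\nu}u+CM(k+1)^{s+1}u'.
\]
\end{theorem}

\begin{proof}
The sweep that produces $\ul x^k$ commits an error $L^\nu\eta^k+\xi^k$, where $\|\eta^k\|\le c_0^{-\nu}u$ and $\|\xi^k\|\le u'$. By Equation~(\ref{eq:square}),
\[
\ul x^k-B^kx=\sum_{j=0}^kB^j(I-A)^{r}(-A^{-1})^\nu\eta^{k-j}+\sum_{j=0}^kB^j\xi^{k-j}.
\]
We have $\|A^{-1}\|\le3+\|L\|$, and Lemma~\ref{lm:decay} bounds both sums.
\end{proof}

So the error is $O(u)$ if $O(\log k)$ guard bits are given to $O(n^{1-1/d})$ numbers, rather than to all of them.

The constant can be moderate. Consider the 1D scheme of~\cite{BCFMMW}, with $m=2$ and an exact workspace. In the norm $\ndx\cdot$, the value $\nu=3$ is enough. Appendix~\ref{app:constants} shows that each component of the error is then at most
\begin{equation}\label{eq:96}
\frac{96\,u}{a^3\sqrt{1-a}},
\end{equation}
for all grids and all $k$. For $a=3/4$, this is less than $456\,u$. Note that, for $u=2^{-52}$, all multiples of $u$ in $[-2,2]$ are \textsf{binary64} numbers.

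In a homogeneous medium, the wide format can be dispensed with. Let $L=aH$ with $a$ rational, and let the data be representable. We sweep with the integer matrix $P=H^\nu$, whose outermost entries are $\pm1$. All the $b_i$ and $\eta_i$ are then multiples of $u/Q$, so the sweep is exact. We round the last $W$ values $b_i$ with the feedback of Section~\ref{sec:program}, and call $\zeta$ the corresponding residuals. The local error becomes $P\eta^{k+1}+D^r\zeta^k$. By linearity, the proofs of Theorems~\ref{th:round} and~\ref{th:sweep} bound the two contributions. For bounded solutions, this program has an error $O(u)$, a fixed word length, and only $O(\mu)$ additional words.

\subsection{Necessity of the Filter}

One may ask for a uniform bound with respect to the original scheme. In general, there is none, whatever the rounding rule.

A \emph{stencil program with $b\ge1$ bits per point} consists of a set $S$ with at most $2^b$ elements, a map from $S^\Z$ to itself that commutes with the shift, and an output map from $S^\Z$ to $\R^\Z$. Such a program may use any arithmetic and any auxiliary variables, but it does not read the position or the step counter. For constant coefficients, the time loop of Section~\ref{sec:program} is of this kind.

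Consider the 1D leapfrog scheme on $\Z$, with $L=aH$. Let $v$ be the sequence of period~$6$ such that $(v_0,\dots,v_5)=(0,1,1,0,-1,-1)$. Then $Hv=v$, so $p^j=\cos(j\omega)\,v$ is a discrete solution when $2\cos\omega=2-a$. Any initialization that commutes with the shift turns these data into a state of period~$6$.

\begin{theorem}\label{th:lower}
Let $a\in(0,1)$ be rational, and let $m\ge1$. There is a constant $\kappa$, depending only on $a$ and $m$, with the following property. For every stencil program with $b$ bits per point and every initial state of period~$6$, there is $k\le2^{\kappa b}$ such that the output after $k$ iterations differs from $p^{mk}$ by more than $1/2$.
\end{theorem}

\begin{proof}
The number $e^{\mathrm i\omega}$ is algebraic. It is not a root of unity, since the rational $2\cos\omega\in(1,2)$ is not an algebraic integer. For such a number, Baker's theorem on linear forms in logarithms~\cite[Theorem~3.1]{Baker} provides $\kappa_0$ such that
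\[
|e^{\mathrm iTm\omega}-1|\ge(T+1)^{-\kappa_0}\qquad\text{for all integers }T\ge1.
\]

The state keeps period $6$ in space, so it takes at most $Z=2^{6b}$ values. From iteration $Z$ on, it is thus periodic in time, with a period at most $Z$. By the pigeonhole principle, this period has a multiple $T\le4Z$ such that the distance $\beta$ from $Tm\omega$ to $2\pi\Z$ is at most $\pi/2$. Moreover, $\beta\ge(4Z+1)^{-\kappa_0}$.

Let $l$ run over the integers from $Z$ to $Z+\lceil2\pi/\beta\rceil$. The output after $lT$ iterations does not depend on $l$. But $l\beta$ comes within $\pi/4$ of both $0$ and $\pi$ modulo $2\pi$, so $p_1^{mlT}=\cos(l\beta)$ varies by at least $\sqrt2$. Hence the error exceeds $1/2$ at one of these iterations. Finally,
\[
lT\le4Z\bigl(Z+1+2\pi(4Z+1)^{\kappa_0}\bigr)\le2^{\kappa b}.\qedhere
\]
\end{proof}

In this model, following the unfiltered scheme for $k$ steps thus requires $\Omega(\log k)$ bits per point. By Equation~(\ref{eq:1d}), plain rounding attains this order. The filtered scheme requires only $O(1)$ bits.

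\section{Discussion}\label{sec:discussion}

\subsection{Earlier Work}

Expressing the round-off error as a convolution with the fundamental solution is the method of~\cite{BCFMMW}, which Mezzarobba~\cite{Mezzarobba} recast with generating series. Those works bound the errors of a given program, whereas we design the program.

The closest uniform bounds concern diffusion. Cooper and Spencer~\cite{CS} proved that the rotor-router model follows the simple random walk on $\Z^d$ with a constant error. Friedrich, Gairing, and Sauerwald~\cite{FGS} obtained a constant error for load balancing on tori, by keeping the accumulated rounding error on each edge bounded. This is a feedback of order one, and both proofs rely on fine properties of random walk kernels. For the heat equation with stochastic rounding, Croci and Giles~\cite{CG} proved an expected error $O(u\Delta t^{-1/4})$ in dimension one, and a bounded one, up to logarithms, in higher dimensions. For waves, Maksymov~\cite{Maksymov} recently applied error feedback to a ternary version of the Yee scheme and observed convergence numerically, without claiming a convergence theorem. His recursion is clamped, and our results do not cover it.

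Our tools are not new. Feedback with binomial weights is the classical Sigma--Delta modulation of order $r$ (see~\cite{DD}), known in digital filtering as error spectrum shaping~\cite{HM}. The sweep is a form of error diffusion~\cite{FS}. The polynomial $\phi$ is Shapiro's filter~\cite{Shapiro}, applied in time. Averaging the powers of an operator to make their differences decay appears in the theory of Ritt operators~\cite{Dungey}. Making a fundamental solution summable with an integer polynomial is an idea from algebraic dynamics~\cite{LSV}. What we believe to be new is that, taken together, these tools turn polynomial stability into a uniform round-off bound, and a convergent rational scheme into a convergent program.

\subsection{Limitations and Future Work}

The constants of Theorem~\ref{th:round} are large, and its program needs several additional arrays. On grids of practical size, the same memory would be better spent on wider numbers. The interest of Theorems~\ref{th:round} and~\ref{th:total} is that they hold on arbitrarily fine grids. The sweep is the more plausible candidate for applications, since it leaves the main arrays in their original format. We have not run numerical experiments.

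Source terms, implicit schemes, time-dependent coefficients, and nonlinear schemes are not treated. The last two seem to require another argument, as the filtered scheme is no longer a polynomial in a single matrix.

Unlike most of the proofs in~\cite{BCFMMW}, ours have not been machine-checked. They should lend themselves to it. The loop invariant is the integer identity~(\ref{eq:local}), and Lemma~\ref{lm:kernel} would be formalized once for all schemes.

\section{Conclusion}

For explicit, time-independent linear schemes that are rational and polynomially stable, we have built a program with the following properties.
\begin{itemize}
\item \emph{Word length}: for bounded solutions, the time loop uses integers of a size independent of the mesh.
\item \emph{Round-off error}: the distance to the filtered scheme is a bounded number of units in the last place.
\item \emph{Total error}: for solutions that are smooth in time, with prepared data and an averaged output, it tends to zero at the order of the scheme.
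\end{itemize}
For this class, the existence of an optimal grid is therefore a property of the usual implementations, rather than a consequence of finite precision.

\appendix

\section{Powers of the Filter}\label{app:kernel}

We prove Lemma~\ref{lm:kernel}. We may assume that $k\ge2$. By Equation~(\ref{eq:circle}), the coefficients of $\phi^k(1-z)^r$ are, up to a shift, the Fourier coefficients $\hat g_j$ of
\[
g(\theta)=\bigl(1-\sin^{2m}(\theta/2)\bigr)^k(1-e^{\mathrm i\theta})^r.
\]
Let $\Lambda=k^{1/(2m)}$ and $E(y)=\exp(-\frac12(y/\pi)^{2m})$. For $|\theta|\le\pi$, we have $|\theta|/\pi\le|\sin(\theta/2)|\le|\theta|/2$. Hence $(1-\sin^{2m}(\theta/2))^{k-1}\le E(\Lambda\theta)$, and
\[
|g(\theta)|\le|\theta|^rE(\Lambda\theta),\qquad
|g'(\theta)|\le C\bigl(r|\theta|^{r-1}+\Lambda^{2m}|\theta|^{r+2m-1}\bigr)E(\Lambda\theta).
\]
The change of variable $y=\Lambda\theta$ gives
\[
\int_{-\pi}^{\pi}\bigl(|g|^2+\Lambda^{-2}|g'|^2\bigr)\,d\theta\le C\Lambda^{-2r-1}.
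\]
By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\Bigl(\sum_j|\hat g_j|\Bigr)^2
\le\sum_j\frac1{1+j^2/\Lambda^2}\;\sum_j\Bigl(1+\frac{j^2}{\Lambda^2}\Bigr)|\hat g_j|^2
\le(1+\pi\Lambda)\,C\Lambda^{-2r-1}.
\]
So $\sum_j|\hat g_j|\le C\Lambda^{-r}$, which is the claim.

\section{Explicit Constants in Dimension One}\label{app:constants}

We use twice the equality $\max_{\sigma\ge0}\sigma^le^{-j\sigma^4}=(l/(4ej))^{l/4}$, valid for $j,l>0$.

\paragraph{The bound used in Corollary~\ref{co:1d}.}
Take $m=2$ and $r_0=r=17$ in Equation~(\ref{eq:G}). Then $G_j=g_j(A)$, where the polynomial $g_j$ has at most $4j+69$ coefficients. Equation~(\ref{eq:1d}), the Cauchy--Schwarz inequality, and Parseval's identity give
\[
\|G_j\|\le2(4j+69)^{3/2}\max_{|z|=1}|g_j(z)|.
\]
Since $|\phi|\le1$ on the circle, the maximum is at most $2^{17}$. As $2\cdot325^{3/2}<2^{14}$, we get $\|G_j\|\le2^{31}$ for the $82$ indices from $-17$ to $64$.

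For $j>64$, we have $g_j=\phi^j(\phi-1)^{17}$. With $\sigma=|\sin(\theta/2)|$, Equation~(\ref{eq:circle}) yields $|1-\phi|\le4\sigma+\sigma^4\le5\sigma$ and $|\phi|\le e^{-\sigma^4}$. Hence
\[
\max_{|z|=1}|g_j(z)|\le\Bigl(\frac{625\cdot17}{4ej}\Bigr)^{17/4}\le2^{17}\Bigl(\frac{64}j\Bigr)^{17/4}.
\]
Moreover, $4j+69\le325j/64$, so $\|G_j\|\le2^{31}(64/j)^{11/4}$. By comparison with an integral, these terms sum to less than $37\cdot2^{31}$. Altogether, $\sum_j\|G_j\|\le119\cdot2^{31}<2^{38}$. Since the residuals are at most $u/2$, we obtain $\|\Delta^k\|\le2^{37}u$ for all~$k$.

\paragraph{The bound~(\ref{eq:96}).}
With an exact workspace, scaling $P$ does not change the result of the sweep. We may thus take $P=H^3$, so that the residuals are at most $u/2$. The error is $\sum_{j=0}^kB^jH^3\eta^{k-j}$.

By Equations~(\ref{eq:cheb}) and~(\ref{eq:Bwave}), each of the four blocks of $B^jH^3$ is a function of the symmetric matrix $L$. Consider an eigenvalue $4\sigma^2$ of $L$, where $\sigma=\sin(\omega/2)\le\sqrt a$. There, the modulus of each block is at most
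\[
\frac{(1-\sigma^4)^j}{\sin\omega}\Bigl(\frac{4\sigma^2}a\Bigr)^3
\le\frac{32}{a^3\sqrt{1-a}}\;\sigma^5e^{-j\sigma^4}.
\]
Each component of the error receives two blocks, each applied to a vector of norm at most $u/2$. Equation~(\ref{eq:96}) follows, since
\[
\sum_{j\ge0}\max_{0\le\sigma\le1}\sigma^5e^{-j\sigma^4}
\le1+\Bigl(\frac5{4e}\Bigr)^{5/4}\sum_{j\ge1}j^{-5/4}\le1+0.38\cdot5<3.
\]

\end{document}
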